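# THE SAFETY PARADOX BEYOND UPPER BOUNDS: OPTIMAL ERROR RATES AND EXACT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The safety paradox says that safer policies have feasibility functions that are harder to estimate. Yang et al. (2026) support it with an upper bound on the relative Monte Carlo error. That bound does not vanish with more data, and its growth does not imply that the error grows. We replace it with a bound that is never larger, vanishes with the sample size, and is minimax optimal up to an absolute constant. We then prove the paradox for the error itself. When the distance to violation is a skip-free Markov chain, a safer policy has at least as much error for every sample size and every convex loss. In arbitrary finite MDPs, we find the exact minimum error at each small feasibility value $F$ and deduce that $\Theta(1/F)$ trajectories are needed. For noisy dynamics on general state spaces, we prove a power-law lower bound whose exponent is optimal up to a constant factor.

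## 1 INTRODUCTION

Safe reinforcement learning (RL) seeks policies that earn high reward without violating state constraints. Many algorithms rely on a learned feasibility function, which indicates whether a violation lies ahead. Their safety therefore depends on how well this function can be estimated.

Yang et al. (2026) argue that estimation deteriorates as the policy improves, and call this the safety paradox. They study $F=\mathbb E[\gamma^N]$, where the time $N$ of the first violation has mean $\mu$ and variance $\sigma^2$. Their main theorem states that the Monte Carlo (MC) estimate from $K$ trajectories satisfies

$$\mathbb E\left|\frac{\hat F-F}{F}\right|\le \frac{|\ln\gamma|\,\sigma}{\sqrt K}+(\ln\gamma)^2\frac{\sigma^2}{\gamma^{\mu}}.\tag{1}$$

Their second theorem asserts that $\sigma^2$ is larger under safer policies.

This analysis leaves the paradox unproved. The last term of (1) is independent of $K$, although MC is consistent. An increasing upper bound is also compatible with a decreasing error. Finally, the variance comparison can fail under its stated hypotheses, as we show in Appendix A.5.

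In this paper, we first determine the optimal form of (1), with a matching lower bound for all estimators (Theorem 1). We then prove that the actual error is monotone in safety for skip-free systems, without moment, drift, or covariance conditions (Theorem 2). Pairwise monotonicity is false for general systems, but the paradox persists there as a lower bound that rises with safety. We find the best such bound for finite MDPs (Theorem 3), and one with the optimal order of exponent for general noisy dynamics (Theorem 4).

## 2 RELATED WORK

**Estimation from rare violations** The closest work is Yang et al. (2026), and we know of no later improvement of (1). It is classical that MC needs about $1/p$ samples to estimate a small probability $p$. This does not settle the discounted problem, because $F$ can be tiny when violation is certain but late, and a deterministic $N$ gives zero error. Chatterjee & Diaconis (2018) relate the sample size of importance sampling to a Kullback–Leibler divergence, under a concentration condition. Cheng & Weare (2024) show that temporal difference (TD) learning with exploratory starts can be exponentially more efficient than MC for rare events. These works do not order policies by estimation error.

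**Hitting times of Markov chains** Skip-free passage times are infinitely divisible after a shift (see Choi & Patie, 2019), and De Santis & Spizzichino (2012) compare them in the usual stochastic order. Bergenthum & Rüschendorf (2007) give general convex comparisons of Lévy processes. Among continuous-time absorption times with a given number of states and a given mean, the Erlang law minimizes the variance (Aldous & Shepp, 1987) and is minimal in convex order (O'Cinneide, 1991). Telek (2000) treats the variance in discrete time. Theorem 3 is inspired by these results but fixes $\mathbb E\gamma^N$ instead of the mean. A fixed-mean comparison bounds both $\mathbb E\gamma^{2N}$ and $\mathbb E\gamma^N$ from below, so it does not directly control the ratio that governs relative error. Our use of loop erasure follows Norris et al. (2017), who applied it to hitting times of reversible chains.

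## 3 PROBLEM STATEMENT

Consider a Markov decision process (MDP) with state space $\mathcal X$. A stationary policy $\pi$ induces a state transition kernel $P_\pi$. Given a constraint function $h$, a state $x$ is *violating* if $h(x)>0$. Let $N=\inf\{t\ge0:h(x_t)>0\}$. Fix $\gamma\in(0,1)$, and put $\lambda=|\ln\gamma|$ and $\gamma^\infty=0$.

### 3.1 FEASIBILITY AND ITS ESTIMATION ERROR

**Definition 1** (Constraint decay function). *The constraint decay function (CDF) of $\pi$ is $F^\pi(x)=\mathbb E_\pi[\gamma^N\mid x_0=x]$. A state is infeasible under $\pi$ if $F^\pi(x)>0$.*

Throughout, the initial state $x$ is infeasible and non-violating, so $N\ge1$. From $K$ independent trajectories with violation times $N_1,\dots,N_K$, define

$$\hat F^\pi(x)=\frac1K\sum_{i=1}^K\gamma^{N_i},\qquad \mathcal E_K^\pi(x)=\mathbb E\left|\frac{\hat F^\pi(x)}{F^\pi(x)}-1\right|,\qquad W^\pi=\frac{\gamma^N}{F^\pi(x)}.$$

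The error $\mathcal E_K^\pi(x)$ is the left side of (1), and it never exceeds 2. The ratio $\hat F^\pi/F^\pi$ is an average of $K$ independent copies of $W^\pi$. We omit $\pi$ and $x$ when they are clear.

**Definition 2** (Convex order). *For bounded random variables, $Y\le_{\rm cx}Z$ means that $\mathbb E\ell(Y)\le\mathbb E\ell(Z)$ for all convex $\ell:\mathbb R\to\mathbb R$.*

Jensen's inequality gives $\mathbb E[Z\mid\mathcal G]\le_{\rm cx}Z$. The order is preserved by mixtures. It also passes to averages of independent copies, by replacing one summand at a time. Hence $W^\pi\le_{\rm cx}W^{\pi'}$ implies

$$\mathbb E\,\ell\big(\hat F^\pi/F^\pi\big)\le\mathbb E\,\ell\big(\hat F^{\pi'}/F^{\pi'}\big)\quad\text{for every }K\text{ and every convex }\ell.\tag{2}$$

## 4 SHARP ANALYSIS OF THE SAFETY PARADOX

### 4.1 OPTIMAL ERROR BOUND OF CDF

We begin under the same hypothesis as (1).

**Assumption 1.** *The mean $\mu$ and variance $\sigma^2$ of $N$ are finite.*

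Put $m=\mu-1$. If $m=0$, the error is zero. For $m>0$, let $b=\gamma^{-m}-1-\lambda m$ and

$$B_K(m,\sigma)=\min\left\{2(1-\gamma^m),\ \ \sqrt{\frac{\gamma^{-m}-1}{K}},\ \ \frac{\lambda\sigma}{\sqrt K}+b\min\Big\{\frac{2\sigma^2}{m^2},\frac{\sigma}{m\sqrt K}\Big\}\right\}.\tag{3}$$

**Theorem 1.** *(i) Under Assumption 1, $\mathcal E_K^\pi(x)\le B_K(m,\sigma)$. This bound is nondecreasing in $m$ and $\sigma$, and it never exceeds the right side of (1).*

*(ii) Fix $\gamma\in(0,1)$, integers $m,K\ge1$, and $\sigma\ge1$. For every estimator $\tilde F$ based on $K$ on-policy trajectories, there is a finite MDP with $\mathbb EN\le m+1$ and $\operatorname{Var}N\le\sigma^2$ on which*

$$\mathbb E\big|\tilde F/F-1\big|\ge B_K(m,\sigma)/128.$$

*Proof Sketch.* For (i), expand each sample around the true mean of $N$. The expected remainder cancels because MC is unbiased. For (ii), compare two MDPs that differ in the probability of one rare route. Depending on the regime, this route is unusually short or unusually long. Appendix A.1 gives the full proof. □

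**Remark** Take $\gamma=0.97$ and $K=256$, the cost discount and batch size of Yang et al. (2026), with $\mu=100$ and $\sigma=30$. Then (1) gives about 17.6, while (3) gives about 0.28. Part (ii) covers all estimators, including TD and model-based ones.

### 4.2 MONOTONICITY OF THE ERROR IN POLICY SAFETY

To compare two particular policies, we use a distance to violation.

**Assumption 2** (Skip-free distance). *There is a function $D:\mathcal X\to\{0,1,2,\dots\}$ that vanishes exactly on violating states. For $D(x_t)=i\ge1$, the law $Q_\pi(i,\cdot)$ of $D(x_{t+1})$ given $x_t$ depends only on $i$ and is supported on $\{i-1,i,i+1,\dots\}$.*

The transition law may vary with the level. The agent may wait, retreat arbitrarily far, or escape forever.

**Definition 3.** *A policy $\pi'$ is stochastically safer than $\pi$ if $\sum_{k\ge j}Q_{\pi'}(i,k)\ge\sum_{k\ge j}Q_\pi(i,k)$ for all $i\ge1$ and all $j$.*

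When all steps are $\pm1$, this is the notion of a safer policy in Yang et al. (2026, Definition 5), imposed at every state.

**Theorem 2.** *Let $\pi$ and $\pi'$ satisfy Assumption 2 with the same $D$. Suppose that $\pi'$ is stochastically safer than $\pi$ and that $x$ is infeasible under both. Then $W^\pi\le_{\rm cx}W^{\pi'}$. In particular, (2) holds, and*

$$\mathcal E_K^{\pi}(x)\le\mathcal E_K^{\pi'}(x)\quad\text{for all }K\ge1\text{ and }\gamma\in(0,1).$$

*If Assumption 1 holds under $\pi'$, then also $\operatorname{Var}_\pi N\le\operatorname{Var}_{\pi'}N$.*

*Proof Sketch.* The delay $N-D(x)$ is compound Poisson, and its Lévy measure has larger tails under the safer policy. We delete and resample points of the underlying Poisson process to obtain a coupling in which $W^\pi$ is a conditional expectation of $W^{\pi'}$. Appendix A.2 gives the full proof. □

**Remark** Yang et al. (2026, Theorem 2) require a state far from violation, a covariance bound, and probability at least $1/2$ of approaching violation. Theorem 2 needs none of these, so it includes policies that drift away from danger. It does require Assumption 2 and Definition 3. Appendix A.5 shows that the conclusion can fail if downward steps of size two are allowed, or if only the probabilities of approaching violation are compared.

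### 4.3 THE SMALLEST POSSIBLE ERROR IN FINITE MDPS

We now drop the distance function and measure safety by $F$ itself. A *route* is a positive-probability path of distinct states that starts at $x$ and ends at its first violating state.

**Assumption 3.** *The state space is countable, and every route has at most $n$ steps.*

This holds for every policy in every finite MDP with at most $n$ non-violating states.

The extremal example is the *corridor* with parameters $(n,p)$. It starts $n$ steps from violation, advances with probability $p$, and otherwise waits. For each $F\in(0,\gamma^n]$, the corridor has CDF value $F$ exactly when

$$p=\frac{(1-\gamma)f}{\gamma(1-f)},\qquad f=F^{1/n}.\tag{4}$$

Let $W^*_{n,F}$ and $\mathcal E_K^*(n,F)$ denote its normalized sample and its error.

**Theorem 3.** *Under Assumption 3, suppose that $F=F^\pi(x)\le\gamma^n$. Then*

$$W^*_{n,F}\le_{\rm cx}W^\pi,\qquad\text{and hence}\qquad\mathcal E_K^\pi(x)\ge\mathcal E^*_K(n,F)\quad\text{for all }K.$$

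*The bound $\mathcal E_K^*(n,F)$ is attained, and it is nondecreasing as $F$ decreases. Moreover,*

$$\mathbb E\Big(\frac{\hat F}{F}-1\Big)^2\ge\frac1K\left[\frac1F\Big(\frac{\gamma}{1+\gamma-F^{1/n}}\Big)^{n}-1\right],\tag{5}$$

*with equality for the corridor, and*

$$2-2\big(1+\gamma^{-1/2}\big)^n\sqrt{KF}\ \le\ \mathcal E_K^\pi(x)\ \le\ \frac1{\sqrt{KF}}.\tag{6}$$

*Proof Sketch.* Decompose a trajectory into a route and loops. Replace the loops by one-step waits in a way that preserves $F$ and lowers $\gamma^N$ in convex order. The result is a mixture of corridors. Its distribution function crosses that of the extremal corridor at most once. Appendix A.3 gives the full proof. □

**Remark** By (6), MC needs $\Theta(1/F)$ trajectories for any fixed relative error in $(0,1]$. The constants depend only on $n$, $\gamma$, and the target error. For fixed $K$, the error tends to 2 along *every* sequence of policies with $F\downarrow0$. The threshold $\gamma^n$ is sharp, since a deterministic corridor has $F=\gamma^n$ and zero error.

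### 4.4 A LOWER BOUND ON GENERAL STATE SPACES

Deterministic systems with long routes have small $F$ and zero error, so a result for general state spaces must assume some noise. We use the overlap condition that appears in the zero–two law of Ornstein & Sucheston (1970).

**Assumption 4.** *There is $\alpha>0$ such that, for each non-violating state $y$, the laws $P_\pi(y,\cdot)$ and $P_\pi^2(y,\cdot)$ dominate a common measure of mass $\alpha$.*

For example, consider dynamics in $\mathbb R^d$ in which each step is a bounded controlled displacement plus independent Gaussian noise with a fixed nondegenerate covariance. The one-step and two-step densities are uniformly bounded below on the unit ball around $y$. A single $\alpha$ therefore works for all policies.

**Theorem 4.** *Under Assumption 4, let $c=\alpha(1-\gamma)^2/(64\lambda)$. Then*

$$\mathcal E_K^\pi(x)\ge2-4\gamma^{-1/2}K^{1/2+c}F^\pi(x)^{c}.\tag{7}$$

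*In particular, $\mathcal E_K^\pi(x)\le1$ requires $K\ge\frac{\sqrt\gamma}{4}F^{-c}$. Conversely, for each $\alpha\le1/2$ there is a system satisfying Assumption 4 that has states with arbitrarily small $F$ and $\mathcal E_K\le K^{-1/2}F^{-128c}$.*

*Proof Sketch.* The same states can be reached at two different times, which forces the martingale $\gamma^{t\wedge N}F(x_{t\wedge N})$ to fluctuate. Its square root therefore contracts in expectation, and this makes a fractional moment of $W$ small. Appendix A.4 gives the full proof. □

## 5 CONCLUSION

We determined the minimax relative error of CDF estimation under mean and variance bounds, and established the safety paradox for the actual MC error. The error is monotone in safety for skip-free systems. In finite MDPs and in general noisy systems, it approaches its maximum as the CDF value tends to zero at a fixed sample size. Theorems 2–4 concern on-policy MC and make no claim about TD or off-policy estimators.

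# A PROOFS

## A.1 PROOF OF THE OPTIMAL ERROR BOUND (THEOREM 1)

**Step 1**: The upper bound.

Let $Y=\gamma^{N-1}\in[0,1]$ and $a=\mathbb EY$. Jensen's inequality gives $a\ge\gamma^m$. By convexity, $|Y-a|\le Y(1-a)+(1-Y)a$, so $\mathbb E|Y-a|\le2a(1-a)$. Also $\operatorname{Var}Y\le a(1-a)$. The triangle and Cauchy–Schwarz inequalities yield

$$\mathcal E_K\le\min\Big\{2(1-a),\sqrt{(a^{-1}-1)/K}\Big\}.$$

This gives the first two entries of (3).

For the third, let $Z=\lambda(\mu-N)$. Then $Z\le\lambda m$, $\mathbb EZ=0$, and $\mathbb EZ^2=\lambda^2\sigma^2$. Since $W=e^Z/\mathbb Ee^Z$ and $\mathbb Ee^Z\ge1$,

$$\mathcal E_K\le\mathbb E\Big|\frac1K\sum_{i=1}^Ke^{Z_i}-\mathbb Ee^Z\Big|.\tag{8}$$

As in Bennett (1962), we use the monotonicity of the positive functions

$$\frac{e^z-1}{z}=\int_0^1e^{sz}ds,\qquad\frac{e^z-1-z}{z^2}=\int_0^1(1-s)e^{sz}ds.\tag{9}$$

The first gives $|e^Z-1|\le|Z|(\lambda m+b)/(\lambda m)$. Hence (8) is at most

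$$\sqrt{\frac{\mathbb E(e^Z-1)^2}{K}}\le\frac{\lambda\sigma}{\sqrt K}+\frac{b\sigma}{m\sqrt K}.$$

The second shows that $R=e^Z-1-Z$ satisfies $0\le R\le bZ^2/(\lambda m)^2$. Hence (8) is also at most

$$\frac{\lambda\sigma}{\sqrt K}+2\mathbb ER\le\frac{\lambda\sigma}{\sqrt K}+\frac{2b\sigma^2}{m^2}.$$

Thus $\mathcal E_K\le B_K$. By (9), $b/m$ and $b/m^2$ increase with $m$, so $B_K$ is monotone. Also $2b/m^2\le\lambda^2\gamma^{-m}\le\lambda^2\gamma^{-\mu}$, so $B_K$ is at most the right side of (1).

**Step 2**: Two families of hard instances.

Let $\mathcal R$ be the minimax risk over the instances constructed below. We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Fix an integer $t\ge1$. Consider a single-action MDP whose first transition selects either a short route with $N=1$ or a deterministic long route with $N=1+t$. A trajectory reveals only which route was selected.

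For $w\in(0,1/2]$, let $\psi(w)=\min\{w,\sqrt{w/K}\}$. Give one of the routes probability $w$ in instance 0 and $w-\psi(w)/2$ in instance 1. The Kullback–Leibler divergence per trajectory is at most the $\chi^2$ divergence, which is

$$\frac{\psi(w)^2}{4w(1-w)}\le\frac1{2K}.$$

By Pinsker's inequality, the laws of the two data sets have total variation distance at most $1/2$. Every estimator therefore satisfies $\mathbb E_0|\tilde F-F_0|+\mathbb E_1|\tilde F-F_1|\ge|F_0-F_1|/2$. On one of the instances, its relative risk is at least

$$\frac{|F_0-F_1|}{4\max(F_0,F_1)}=\frac{\psi(w)\gamma(1-\gamma^t)}{8\max(F_0,F_1)}.$$

Both variances are at most $wt^2$. If the rare route is the long one, then $\mathbb EN-1\le wt$ and $F_j\le\gamma$. If it is the short one, then $\mathbb EN-1\le t$ and $F_j\le\gamma(w+\gamma^t)$. Consequently,

$$\mathcal R\ge\tfrac18\psi(w)(1-\gamma^t)\qquad\text{if }wt\le m,\ wt^2\le\sigma^2,\tag{10}$$

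$$\mathcal R\ge\tfrac1{16}\psi(w)(\gamma^{-t}-1)\qquad\text{if }t\le m,\ w\le\gamma^t,\ wt^2\le\sigma^2.\tag{11}$$

**Step 3**: Choice of parameters.

We use $1-e^{-z}\ge z/2$ for $z\in[0,1]$, and $\lfloor z\rfloor\ge z/2$ for $z\ge1$.

*Case $\lambda m\le1$.* Here $\gamma^{-m}-1\le2\lambda m$. Hence $B_K\le2S$, where $S=\min\{\lambda m,\sqrt{\lambda m/K},\lambda\sigma/\sqrt K\}$. Choose

$$w=\tfrac12\max\{1/K,\lambda m\},\qquad t=\big\lfloor\min\{m/w,\ \sigma/\sqrt w,\ 1/\lambda\}\big\rfloor\ge1.$$

Since $\psi(w)\ge\sqrt{w/(2K)}$, (10) gives

$$\mathcal R\ge\frac1{32\sqrt2}\min\Big\{\frac{\lambda m}{\sqrt{wK}},\frac{\lambda\sigma}{\sqrt K},\sqrt{\frac wK}\Big\}\ge\frac S{64}\ge\frac{B_K}{128}.$$

*Case $\lambda m>1$ and $\sigma^2/m^2\ge\gamma^m$.* Apply (11) with $t=m$ and $w=\gamma^m<1/2$. This gives

$$\mathcal R\ge\tfrac1{32}\min\{1,\sqrt{\gamma^{-m}/K}\}\ge B_K/64.$$

*Case $\lambda m>1$ and $\sigma^2/m^2<\gamma^m$.* Apply (11) with $t=m$ and $w=\sigma^2/m^2$. This gives

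$$b\min\{2\sigma^2/m^2,\ \sigma/(m\sqrt K)\}\le32\mathcal R.$$

Moreover, $\sigma<m$ and $\lambda\sigma<\lambda me^{-\lambda m/2}<1$. So (10) applies with $w=1/2$ and $t=\lfloor\sigma\rfloor$, giving $\lambda\sigma/\sqrt K\le64\mathcal R$. Adding the two inequalities yields $B_K\le96\mathcal R$. □

## A.2 PROOF OF ERROR MONOTONICITY (THEOREM 2)

Primes denote quantities under $\pi'$. Let $d=D(x)$ and $p_i=Q_\pi(i,i-1)$. Infeasibility gives $p_i,p_i'>0$ for $1\le i\le d$.

**Step 1**: Excursions are stochastically longer under $\pi'$.

Fix $1\le i\le d$ and start the distance chain at $i$. Set $L=0$ if its first step is downward. Otherwise, let $L\in\{1,2,\dots,\infty\}$ be its first return time to $i$.

For $j\ge i$, let $v_t(j)$ be the probability, starting from $j$, of not visiting $i$ during times $0,\dots,t$. Then $v_t(i)=0$. A path from $j+1$ to $i$ must pass through $j$, so the strong Markov property shows that $v_t(j)$ is nondecreasing in $j$.

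We have $v_0'=v_0$. If $v_t'\ge v_t$, then for $j>i$, Definition 3 gives

$$v'_{t+1}(j)=\sum_kQ_{\pi'}(j,k)v'_t(k)\ge\sum_kQ_{\pi'}(j,k)v_t(k)\ge\sum_kQ_\pi(j,k)v_t(k)=v_{t+1}(j).$$

Thus $v_t'\ge v_t$ for all $t$. Extend both functions by zero at $i-1$. For $t\ge1$, we have $\mathbb P(L>t)=\sum_kQ_\pi(i,k)v_{t-1}(k)$, and the same two inequalities give $\mathbb P(L'>t)\ge\mathbb P(L>t)$. For $t=0$, this follows from $p_i'\le p_i$.

**Step 2**: The delay is compound Poisson, with ordered Lévy tails.

Let $L_1,L_2,\dots$ be independent copies of $L$. Define a measure on $\{1,2,\dots,\infty\}$ by

$$\Lambda_i(A)=\sum_{k\ge1}\frac1k\,\mathbb P\big(L_1,\dots,L_k\ge1,\ L_1+\dots+L_k\in A\big).$$

Its total mass is $-\ln p_i$. For $A=(t,\infty]$, each event above is increasing in $(L_1,\dots,L_k)$. Step 1 therefore gives $\Lambda_i((t,\infty])\le\Lambda_i'((t,\infty])$ for all $t\ge0$.

Let $T_i$ be the passage time from $i$ to $i-1$. Summing over the number of excursions and expanding the logarithm, we obtain, for $s\in(0,1)$,

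$$\mathbb Es^{T_i}=\frac{p_is}{1-\mathbb E[s^L;L\ge1]}=s\exp\Big(-\int(1-s^t)\,\Lambda_i(dt)\Big).$$

The strong Markov property gives $\mathbb Es^N=\prod_{i=1}^d\mathbb Es^{T_i}$. Hence $N-d$ is compound Poisson with finite Lévy measure $\Lambda=\sum_{i=1}^d\Lambda_i$, whose tails are at most those of $\Lambda'$. Under Assumption 1, the variance comparison follows from

$$\operatorname{Var}N=\int t^2\Lambda(dt)=\sum_{t\ge0}(2t+1)\Lambda((t,\infty]).$$

**Step 3**: A martingale coupling.

Let $\kappa$ be the total mass of $\Lambda'$. For $z\in[0,\kappa)$, define

$$j(z)=\#\{t\in\mathbb Z_{\ge0}:\Lambda((t,\infty])>z\},\qquad a(z)=\gamma^{j(z)},$$

and define $j',a'$ likewise. Then $a'\le a\le1$ and $a'\le\gamma$. The image of Lebesgue measure under $j$, restricted to nonzero values, is $\Lambda$. So if $\Pi$ is a unit-rate Poisson process on $[0,\kappa)$, then $\prod_{z\in\Pi}a(z)$ has the law of $\gamma^{N-d}$. The same holds with primes.

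Put $\theta=(1-a)/(1-a')\in[0,1]$. Keep each point $z\in\Pi$ independently with probability $\theta(z)$, and add an independent Poisson process of intensity $1-\theta(z)$. The result $\Pi'$ is again a unit-rate Poisson process. Since $1-\theta+\theta a'=a$,

$$\mathbb E\Big[\prod_{z\in\Pi'}a'(z)\,\Big|\,\Pi\Big]=\exp\Big(-\int_0^\kappa(1-\theta)(1-a')\,dz\Big)\prod_{z\in\Pi}a(z).$$

The prefactor is a positive constant. Dividing each side by its expectation gives $\mathbb E[W^{\pi'}\mid\Pi]=W^\pi$. Hence $W^\pi\le_{\rm cx}W^{\pi'}$. □

## A.3 PROOF OF THE EXTREMAL PROPERTY (THEOREM 3)

Let $T_{k,p}$ be the violation time of the corridor $(k,p)$, with $T_{k,0}=\infty$. Let $\mathrm{Geo}(\beta)$ be the geometric law on $\{0,1,\dots\}$ with mean $\beta$. Equivalently, it is a Poisson law with random mean $\beta E$, where $E$ is standard exponential.

**Step 1**: Decomposition into a route and loops.

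On $\{N<\infty\}$, stop the trajectory at time $N$. Let $y_0=x$, and let $y_{i+1}$ be the state following the last visit to $y_i$. This produces a route $\eta=(y_0,\dots,y_k)$ with $1\le k\le n$.

An *elementary loop at $y_i$* is a path from $y_i$ to its first return to $y_i$ that avoids $y_0,\dots,y_{i-1}$ and all violating states. Each trajectory with route $\eta$ arises uniquely by inserting a finite sequence of elementary loops at each $y_i$, $i<k$. Conversely, every such insertion has route $\eta$. The probability of the trajectory is the product of the probabilities of the route edges and the loops.

Let $q_i$ be the total probability of elementary loops at $y_i$. We have $q_i<1$, because following the rest of $\eta$ has positive probability. By the product formula, conditionally on $\eta$,

$$N=k+\sum_{i=0}^{k-1}\sum_{j=1}^{G_i}L_{ij}.$$

Here all variables are independent, $G_i\sim\mathrm{Geo}(\beta_i)$ with $\beta_i=q_i/(1-q_i)$, and the lengths $L_{ij}\ge1$ are identically distributed for each $i$.

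**Step 2**: Replacing loops by waits.

Continue to condition on $\eta$. For $q_i>0$, set

$$a_i=\mathbb E\gamma^{L_{i1}}\le\gamma,\qquad\theta_i=\frac{1-\gamma}{1-a_i}\in(0,1],\qquad\tilde\beta_i=\beta_i/\theta_i.$$

For $q_i=0$, set $a_i=\gamma$, $\theta_i=1$, and $\tilde\beta_i=0$. We can generate $G_i$ by drawing $\tilde G_i\sim\mathrm{Geo}(\tilde\beta_i)$ items and keeping each with probability $\theta_i$. Put $\tilde N=k+\sum_i\tilde G_i$. Then

$$\mathbb E[\gamma^N\mid\eta,\tilde G_0,\dots,\tilde G_{k-1}]=\gamma^k\prod_i(1-\theta_i+\theta_ia_i)^{\tilde G_i}=\gamma^{\tilde N}.$$

Set $\tilde N=\infty$ on $\{N=\infty\}$. We obtain $\gamma^{\tilde N}\le_{\rm cx}\gamma^N$, and in particular $\mathbb E\gamma^{\tilde N}=F$.

**Step 3**: The law of $\tilde N$ is a mixture of corridor laws.

Given $\eta$, the sum $\sum_i\tilde G_i$ is Poisson with random mean $\sum_i\tilde\beta_iE_i=\bar\beta\,\Gamma$. Here the $E_i$ are independent standard exponentials, $\Gamma=\sum_iE_i$, and $\bar\beta=\sum_i\tilde\beta_iE_i/\Gamma$.

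The vector $(E_i/\Gamma)_i$ is independent of $\Gamma$. So, given $\eta$ and $\bar\beta$, the sum has the law of a sum of $k$ independent $\mathrm{Geo}(\bar\beta)$ variables. That is, $\tilde N$ has the law of $T_{k,1/(1+\bar\beta)}$. Unconditionally, $\tilde N$ is therefore a mixture of variables $T_{k,r}$ with $1\le k\le n$ and $r\in[0,1]$.

**Step 4**: An inequality preserved by mixing.

Write $H_{k,p}(t)=\mathbb P(T_{k,p}\le t)=\mathbb P(\mathrm{Bin}(t,p)\ge k)$, and fix an integer $t\ge n$. Since

$$\partial_pH_{n,p}(t)=n\binom tnp^{n-1}(1-p)^{t-n},$$

the map $p\mapsto H_{n,p}(t)$ is an increasing bijection of $[0,1]$. Define $\Psi_t$ by $\Psi_t(H_{n,p}(t))=H_{n,p}(t+1)$. Its derivative at $H_{n,p}(t)$ is $(t+1)(1-p)/(t+1-n)$. Thus $\Psi_t$ is increasing and concave. We claim that

$$H_{k,r}(t+1)\le\Psi_t(H_{k,r}(t))\qquad(1\le k\le n,\ 0\le r\le1).\tag{12}$$

Equality holds if $k=n$ or $r\in\{0,1\}$. Otherwise, choose $p\in(0,1)$ with $H_{n,p}(t)=H_{k,r}(t)$. Let $g$ and $\tilde g$ be the mass functions of $T_{n,p}$ and $T_{k,r}$. The ratio $g(s)/\tilde g(s)$ is zero for $k\le s<n$. For $s\ge n$, it is a positive constant times

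$$\Big(\frac{1-p}{1-r}\Big)^s\prod_{j=k}^{n-1}(s-j),$$

which is log-concave in $s$. Hence $J=\{s:g(s)>\tilde g(s)\}$ is an interval of integers.

The two laws give equal mass to $\{s\le t\}$, and $g(k)<\tilde g(k)$, so $J$ meets $\{s\le t\}$. Suppose that $g(t+1)<\tilde g(t+1)$. Then $J\subseteq\{s\le t\}$, and $g$ gives strictly less mass than $\tilde g$ to $\{s>t\}$. This is a contradiction. So $g(t+1)\ge\tilde g(t+1)$, which proves (12).

Let $\tilde H$ be the distribution function of $\tilde N$. Step 3, (12), and Jensen's inequality give

$$\tilde H(t+1)\le\Psi_t(\tilde H(t))\qquad(t\ge n).\tag{13}$$

**Step 5**: Single crossing.

This step is the cut argument of Karlin & Novikoff (1963). Take $p$ from (4), and put $N^*=T_{n,p}$ and $H^*=H_{n,p}$. Let

$$\Delta_t=(\tilde H(t)-H^*(t))(\gamma^t-\gamma^{t+1}).$$

Then $\sum_{t\ge0}\Delta_t=\mathbb E\gamma^{\tilde N}-\mathbb E\gamma^{N^*}=0$. For $t<n$, we have $H^*(t)=0$, so $\Delta_t\ge0$. There is therefore a first $t_0\ge n$ with $\Delta_{t_0}\le0$. By (13) and the monotonicity of $\Psi_t$, induction gives $\Delta_t\le0$ for all $t\ge t_0$.

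For convex $\ell$, the slope $s_t$ of its chord over $[\gamma^{t+1},\gamma^t]$ is bounded and nonincreasing in $t$. Telescoping gives

$$\mathbb E\ell(\gamma^{\tilde N})-\mathbb E\ell(\gamma^{N^*})=\sum_t\Delta_ts_t=\sum_t\Delta_t(s_t-s_{t_0})\ge0.$$

Together with Step 2, this proves $W^*_{n,F}\le_{\rm cx}W^\pi$.

The corridor satisfies Assumption 3, so the bound is attained. Decreasing $F$ decreases $p$ in (4), which makes the corridor stochastically safer. Theorem 2 then gives the monotonicity of $\mathcal E_K^*$.

**Step 6**: Explicit bounds.

We have $\mathbb Es^{N^*}=\varphi(s)^n$, where $\varphi(s)=ps/(1-(1-p)s)$. Substituting (4) gives

$$\varphi(\gamma)=f,\qquad\varphi(\gamma^2)=\frac{\gamma f}{1+\gamma-f},\qquad\varphi(\sqrt\gamma)=\frac{(1+\sqrt\gamma)f}{f+\sqrt\gamma}.$$

The convex order gives $\mathbb EW^2\ge\varphi(\gamma^2)^n/F^2$, which is (5).

On $[0,\infty)$, the function $-\sqrt z$ is a locally uniform limit of convex functions on $\mathbb R$. The convex order therefore also gives

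$$\mathbb E\sqrt W\le\varphi(\sqrt\gamma)^n/\sqrt F\le(1+\gamma^{-1/2})^n\sqrt F.$$

Put $\bar W=\hat F/F$, which has mean one. For $\theta\in(0,1)$, the function $z^\theta$ is subadditive and dominates $\min(1,z)$. Hence, in any MDP,

$$\mathcal E_K=2-2\,\mathbb E\min(1,\bar W)\ge2-2\,\mathbb E\bar W^\theta\ge2-2K^{1-\theta}\,\mathbb EW^\theta.\tag{14}$$

Taking $\theta=1/2$ proves the lower bound in (6). The upper bound follows from $\mathbb EW^2\le1/F$. □

## A.4 PROOF OF THE GENERAL LOWER BOUND (THEOREM 4)

**Step 1**: A two-step contraction.

Start from a state $y$ with $0<F(y)\le\gamma/4$, which is necessarily non-violating. Let

$$T=\min(N,2),\qquad Z_j=\gamma^jF(x_j)/F(y)\quad(j=1,2),\qquad M=Z_T.$$

The Markov property gives $\mathbb E[M\mid x_1]=Z_1$ and $\mathbb EM=1$. The function $\xi(z)=(\sqrt z-1)^2/2$ is convex on $[0,\infty)$, so $\mathbb E\xi(M)\ge\mathbb E\xi(Z_1)$.

We also have $\xi(M)\ge\xi(Z_2)$. If $x_1$ is non-violating, then $M=Z_2$. Otherwise, $M=\gamma/F(y)\ge4$ and $0\le Z_2\le M$, so $\xi(Z_2)\le\max\{\xi(0),\xi(M)\}=\xi(M)$.

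Minimizing a quadratic in $\sqrt z$ shows that, for all $z\ge0$,

$$\xi(z)+\xi(\gamma z)\ge\frac{(1-\sqrt\gamma)^2}{2(1+\gamma)}\ge\frac{(1-\gamma)^2}{16}.$$

Let $\nu$ be the common measure in Assumption 4. Since $\xi\ge0$,

$$2\,\mathbb E\xi(M)\ge\mathbb E\xi(Z_1)+\mathbb E\xi(Z_2)\ge\int\left[\xi\Big(\frac{\gamma F(y')}{F(y)}\Big)+\xi\Big(\frac{\gamma^2F(y')}{F(y)}\Big)\right]\nu(dy')\ge\frac{\alpha(1-\gamma)^2}{16}=4c\lambda.$$

It follows that

$$\mathbb E\sqrt M=1-\mathbb E\xi(M)\le1-2c\lambda\le\gamma^{2c}.\tag{15}$$

**Step 2**: A fractional moment bound.

Since $c\le1/64$, the number $\theta=1/2-c$ is positive. Define $U(y)=\mathbb E_y\gamma^{\theta N}$ and $V(y)=2\sqrt{F(y)/\gamma}$. We claim that $U\le V$.

If $F(y)=0$, both sides vanish. If $F(y)>\gamma/4$, then $U(y)\le1<V(y)$. At every other state, $U(y)=\mathbb E_y[\gamma^{\theta T}U(x_T)]$, while (15) gives

$$\mathbb E_y[\gamma^{\theta T}V(x_T)]=V(y)\,\mathbb E_y[\gamma^{-cT}\sqrt M]\le V(y).$$

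Because $T\ge1$, the quantity $S=\sup_y(U(y)-V(y))_+\le1$ satisfies $S\le\gamma^\theta S$. Thus $S=0$, and

$$\mathbb EW^\theta=U(x)/F(x)^\theta\le2\gamma^{-1/2}F(x)^c.$$

Substitution into (14) proves (7). The sample size bound follows from $K^{1/2+c}\le K$.

**Step 3**: Optimality of the exponent.

On $\{0,1,2,\dots\}$, let 0 be violating and absorbing. From every other state, wait with probability $\alpha\le1/2$ and otherwise step down. Then $P^2(y,\cdot)\ge\alpha P(y,\cdot)$, so Assumption 4 holds. Starting from $d$, we have $0<F\le\gamma^d$ and

$$\mathbb EW^2=\Big(1+\frac{\alpha(1-\gamma)^2}{(1-\alpha)(1-\alpha\gamma^2)}\Big)^d\le e^{4\alpha(1-\gamma)^2d}=\gamma^{-256cd}\le F^{-256c}.$$

Hence $\mathcal E_K\le K^{-1/2}F^{-128c}$, and $F\to0$ as $d\to\infty$. □

## A.5 CASE STUDY: TWO FAILURES OF MONOTONICITY

Let $\mathcal X=\{0,1,2,\dots\}$ and $D(x)=x$. In both examples, the policies step down by one deterministically at every positive state except 2. We start from any $x\ge2$.

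1. **A downward step of size two.** At state 2, policy $\pi$ moves to 0 or 1 with equal probability. Policy $\pi'$ waits with probability $\varepsilon$ and otherwise moves to 1. Then $\pi'$ is stochastically safer. The variances of $N$ are $1/4$ under $\pi$ and $\varepsilon/(1-\varepsilon)^2$ under $\pi'$. For fixed $K$, we have $\mathcal E_K^\pi>0$, while $\mathcal E_K^{\pi'}\to0$ as $\varepsilon\to0$.

2. **Comparing only the probability of approach.** At state 2, policy $\pi$ moves to 1 with probability $0.6$ and otherwise to 3. Policy $\pi'$ moves to 1 with probability $0.5$ and otherwise waits. Assumption 2 holds, and $\pi'$ is less likely to approach violation. Yet the variances are $40/9$ under $\pi$ and $2$ under $\pi'$. Since $\operatorname{Var}W\sim\lambda^2\operatorname{Var}N$ as $\gamma\to1$, the convex comparison also fails for $\gamma$ near 1.

For small $\varepsilon$, both examples satisfy the hypotheses of Yang et al. (2026, Theorem 2). The increments of $D$ are bounded, every probability of approach is at least $1/2$, and $\pi'$ is safer in their sense at every state. The covariance in their Assumption 4 is zero. In the first example, either the first stage is deterministic or there are no later stages. In the second, the stage times are independent. Their variance comparison therefore needs additional hypotheses, and Theorem 2 supplies sufficient ones.
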